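# An elementary proof of strong consistency for fuzzy set-valued M-estimators of location on a compact referential

Claude

*Autonomous unpublished manuscript*

**Abstract** Fuzzy M-estimators of location are a robust alternative to the Aumann-type mean. Sinova and Van Aelst stated their strong consistency for three classes of continuous loss functions, assuming a compact convex referential, a metric topologically equivalent to the mid/spr-based $L^2$ distance, and a unique population minimizer. In this paper, a single short proof is given for all continuous loss functions under the same assumptions. Its tools are diagonal extraction of subsequences, dominated convergence and the strong law of large numbers for bounded real-valued variables. Their companion result on the finite sample breakdown point is also proved, with the upper bound of the loss read as its supremum and with all minimizers counted in case of ties. An example shows that an arbitrary upper bound is not enough.

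**Key words:** random fuzzy set, location M-estimator, strong consistency, finite sample breakdown point, biweight loss function

## 1 Introduction

The central tendency of a random fuzzy set [7] can be estimated by minimizing the average of a loss function of the distances to the observations. This approach was developed for fuzzy numbers in Sinova *et al.* [10], and later for functional and fuzzy set-valued data in [11, 13]. The main theorem of Sinova and Van Aelst [12, Theorem 2] asserts its strong consistency on a compact convex referential when the population minimizer is unique. The loss is continuous and belongs to one of three classes: non-decreasing, subadditive and unbounded; enclosed between two parallel lines; or bounded, like Tukey's biweight.

For the proof, [12] refers to the sketches in [10]. As I recall them, the arguments in this line of work verify the conditions of Huber's general theorem [4] for each class of losses; I have not been able to check this against the full texts. A shorter route can be assembled from two other sets of results. One first applies a compactness criterion for spaces of fuzzy sets (see Diamond and Kloeden [1], Huang and Wu [3]), and then a strong law for generalized Fréchet means. The latter can be obtained by epi-convergence, as in Schötz [9], or from a uniform law of large numbers on a compact space, as in Sverdrup-Thygeson [14] and, recently, Qiu *et al.* [8, Lemma 6.1].

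The proof below uses none of these results and distinguishes no cases. The only step specific to fuzzy sets is compactness, and it is settled by taking limits of countably many *points* and writing down the membership function of the limit. Neither Blaschke's selection theorem nor a characterization of support functions is needed. Consistency then follows from one inequality and the ordinary strong law.

The ingredients have classical sources. The passage from rational to arbitrary levels is the one in Helly's selection theorem, and the description of a convex set by half-spaces is standard. The use of the strong law on a countable dense set goes back, for Fréchet means, to Ziezold [16]. The contribution of this paper is to reduce the whole theorem to these steps.

In Section 2, the setting is described. In Section 3, strong consistency is proved, followed by the breakdown result [12, Theorem 3]. An example in Section 4 shows why the constant in the latter is taken to be the supremum of the loss. Section 5 contains some final comments.

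## 2 Random fuzzy sets and their M-estimators of location

Let $\mathcal F_c^*(\mathbb R^p)$ be the class of maps $\widetilde U:\mathbb R^p\to[0,1]$ with bounded support whose levels $\widetilde U_\alpha=\{x:\widetilde U(x)\ge\alpha\}$, $0<\alpha\le1$, are non-empty, compact and convex. Sums and non-negative multiples are defined levelwise. For a non-empty compact convex set $A\subset\mathbb R^p$, the *referential*, let $\mathcal F_c(A)$ be the subclass of maps vanishing outside $A$.

The support function of $\widetilde U$ is

$$s_{\widetilde U}(v,\alpha)=\max_{x\in\widetilde U_\alpha}\langle v,x\rangle,\qquad v\in\mathbb S^{p-1},\ 0<\alpha\le1 .$$

It is non-increasing and left-continuous in $\alpha$. If $\widetilde U\in\mathcal F_c(A)$, it is bounded in absolute value by $R=\max_{x\in A}|x|$ and is $R$-Lipschitz in $v$.

For $\theta>0$, the mid/spr-based distance of Trutschnig *et al.* [15] is given by

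$$D_\theta^\ell(\widetilde U,\widetilde W)^2=\|\operatorname{mid}(s_{\widetilde U}-s_{\widetilde W})\|_2^2+\theta\,\|\operatorname{spr}(s_{\widetilde U}-s_{\widetilde W})\|_2^2 .$$

Here mid and spr are the odd and even parts in $v$, and the norm refers to the uniform probability on $\mathbb S^{p-1}\times(0,1]$.

A random fuzzy set $\mathcal X:\Omega\to\mathcal F_c(A)$ is a map that is Borel measurable for $D_\theta^\ell$. This includes the levelwise measurable maps of [7]. Indeed, their support functions are jointly measurable, by continuity in $v$ and left-continuity in $\alpha$. Their distances to fixed fuzzy sets are therefore measurable, and the space is separable by Lemma 1 below.

**Definition 1.** Let $D$ be a metric between fuzzy sets, $\rho:[0,\infty)\to\mathbb R$ a continuous loss function, and $\mathcal X_1,\mathcal X_2,\ldots$ independent copies of $\mathcal X$. Put

$$J_n(\widetilde U)=\frac1n\sum_{i=1}^n\rho\big(D(\mathcal X_i,\widetilde U)\big),\qquad J(\widetilde U)=E\big[\rho\big(D(\mathcal X,\widetilde U)\big)\big].$$

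An **M-estimate of location** in a given class of fuzzy sets is a minimizer of $J_n$ over that class. An **M-location value** is a minimizer of $J$ over $\mathcal F_c(A)$.

Continuity of $\rho$ is also part of the definition in [12].

## 3 Consistency and robustness of fuzzy-valued location M-estimators

The following statement contains [12, Theorem 2], for all three classes of losses.

**Theorem 1.** *Let $A\subset\mathbb R^p$ be non-empty, compact and convex, and let $D$ be a metric on $\mathcal F_c(A)$ topologically equivalent to $D_\theta^\ell$. Let $\mathcal X:\Omega\to\mathcal F_c(A)$ be a random fuzzy set and $\rho$ a continuous loss function. Assume that there is a unique M-location value $\tilde g$.*

*Then M-estimates in $\mathcal F_c(A)$ exist. Moreover, with probability one, every sequence $(\tilde g_n)$ in $\mathcal F_c(A)$ with $J_n(\tilde g_n)\le J_n(\tilde g)$ for all $n$ satisfies*

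$$\lim_{n\to\infty}D(\tilde g_n,\tilde g)=0 .$$

*In particular, this holds for every sequence of M-estimates in $\mathcal F_c(A)$.*

The proof needs one lemma.

**Lemma 1.** *For $A$ and $D$ as in Theorem 1, the space $(\mathcal F_c(A),D)$ is compact.*

*Proof.* Take a sequence $(\widetilde U_n)$ in $\mathcal F_c(A)$, with support functions $s_n$. Let $V$ be a countable dense subset of $\mathbb S^{p-1}$ and $Q=\mathbb Q\cap(0,1]$. For $(v,q)\in V\times Q$, choose a point $x_n(v,q)\in(\widetilde U_n)_q$ at which $s_n(v,q)$ is attained. After passing to a diagonal subsequence, we have for all these pairs

$$x_n(v,q)\to x(v,q)\in A,\qquad s_n(v,q)\to h(v,q):=\langle v,x(v,q)\rangle .$$

Define $\widetilde U=0$ outside $A$ and, with the convention $\inf\emptyset=1$,

$$\widetilde U(x)=\inf\{q\in Q:\ \langle v,x\rangle>h(v,q)\text{ for some }v\in V\},\qquad x\in A .$$

Its levels are the compact convex sets

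$$\widetilde U_\alpha=\{x\in A:\ \langle v,x\rangle\le h(v,q)\text{ for all }(v,q)\in V\times Q\text{ with }q<\alpha\}. \tag{1}$$

For $u,v\in V$ and $q<r$ in $Q$, we have $\langle v,x_n(u,r)\rangle\le s_n(v,q)$, because the levels of $\widetilde U_n$ are nested. In the limit,

$$x(u,r)\in\widetilde U_r\qquad\text{for all }(u,r)\in V\times Q. \tag{2}$$

Taking $r=1$ shows that no level is empty, so $\widetilde U\in\mathcal F_c(A)$.

Now let $v\in V$ and $q<\alpha<r<\beta\le1$, with $q,r\in Q$. By (1), monotonicity in the level, and (2),

$$s_{\widetilde U}(v,\beta)\le h(v,r)\le\liminf_n s_n(v,\alpha)\le\limsup_n s_n(v,\alpha)\le h(v,q)\le s_{\widetilde U}(v,q).$$

Hence $s_n(v,\alpha)\to s_{\widetilde U}(v,\alpha)$ at every continuity point $\alpha\in(0,1)$ of the monotone function $s_{\widetilde U}(v,\cdot)$. For all but countably many $\alpha$, convergence thus holds for every $v\in V$, and then for every $v\in\mathbb S^{p-1}$ by the common Lipschitz bound. Dominated convergence gives $D_\theta^\ell(\widetilde U_n,\widetilde U)\to0$, and so $D(\widetilde U_n,\widetilde U)\to0$. ∎

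*Proof of Theorem 1.* By Lemma 1, $\mathcal F_c(A)$ has a finite diameter $d$ and a countable dense subset $\mathcal T$, which we take to contain $\tilde g$. Since $\rho$ is uniformly continuous on $[0,d]$, the triangle inequality gives, for every $\varepsilon>0$, a $\delta>0$ such that for all $n$

$$D(\widetilde U,\widetilde W)<\delta\ \Longrightarrow\ |J_n(\widetilde U)-J_n(\widetilde W)|\le\varepsilon\ \text{ and }\ |J(\widetilde U)-J(\widetilde W)|\le\varepsilon. \tag{3}$$

In particular, $J_n$ is continuous and attains its minimum.

By the strong law for bounded real-valued variables, with probability one $J_n\to J$ at every point of $\mathcal T$. Fix such an outcome and a sequence $(\tilde g_n)$ as in the statement, and let $\widetilde U$ be a cluster point of that sequence. Given $\varepsilon>0$, choose $\widetilde W\in\mathcal T$ with $D(\widetilde U,\widetilde W)<\delta$. For infinitely many $n$ we have $D(\tilde g_n,\widetilde W)<\delta$, and hence

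$$J_n(\widetilde W)\le J_n(\tilde g_n)+\varepsilon\le J_n(\tilde g)+\varepsilon .$$

Passing to the limit and using (3) again gives $J(\widetilde U)\le J(\widetilde W)+\varepsilon\le J(\tilde g)+2\varepsilon$. As $\varepsilon$ is arbitrary, $\widetilde U$ minimizes $J$, so $\widetilde U=\tilde g$. A sequence in a compact metric space whose only cluster point is $\tilde g$ converges to $\tilde g$. ∎

This completes the proof of the consistency theorem in the space $\mathcal F_c(A)$, where it is stated. In [12, Definition 1], the sample minimization runs over all of $\mathcal F_c^*(\mathbb R^p)$. That reading is covered next, using the standing assumptions of [12] on the loss and the metric.

Call a metric $D$ on $\mathcal F_c^*(\mathbb R^p)$ *Hilbertian* if $D(\widetilde U,\widetilde W)=\|j\widetilde U-j\widetilde W\|$ for a map $j$ into a real Hilbert space that preserves sums and non-negative multiples. Let $\mathcal B$ be a non-empty compact convex class of fuzzy sets, and let $\widetilde U'\in\mathcal B$ be nearest to a given $\widetilde U$. For $\widetilde W\in\mathcal B$, minimality along the segment from $\widetilde U'$ to $\widetilde W$ gives $\langle j\widetilde W-j\widetilde U',\,j\widetilde U-j\widetilde U'\rangle\le0$. This is the usual projection inequality

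$$D(\widetilde W,\widetilde U')^2+D(\widetilde U',\widetilde U)^2\le D(\widetilde W,\widetilde U)^2. \tag{4}$$

If $\rho$ is non-decreasing and $\mathcal B$ contains the sample, it follows that $J_n(\widetilde U')\le J_n(\widetilde U)$. Taking $\mathcal B$ to be the convex hull of the sample shows that M-estimates in $\mathcal F_c^*(\mathbb R^p)$ exist.

**Corollary 1.** *In the setting of Theorem 1, let $D$ be the restriction of a Hilbertian metric and let $\rho$ be non-decreasing. With probability one, every sequence $(\widetilde G_n)$ of M-estimates in $\mathcal F_c^*(\mathbb R^p)$ converges to $\tilde g$, provided that these estimates are unique or that $A$ has more than one point.*

*Proof.* The class $\mathcal F_c(A)$ is compact and convex. By (4), the projection $\tilde g_n$ of $\widetilde G_n$ onto it is also an M-estimate. On the event of probability one in Theorem 1, $\tilde g_n\to\tilde g$. If the estimates are unique, then $\widetilde G_n=\tilde g_n$ and we are done.

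Let $A$ have more than one point, and suppose that $D(\widetilde G_n,\tilde g_n)\ge t>0$ for infinitely many $n$. By convexity, there is $\widetilde U\ne\tilde g$ in $\mathcal F_c(A)$ with $2d\,D(\widetilde U,\tilde g)<t^2$. For all large such $n$ and all $i\le n$, the triangle inequality and (4) give

$$D(\mathcal X_i,\widetilde U)^2\le D(\mathcal X_i,\tilde g_n)^2+2d\,D(\widetilde U,\tilde g_n)\le D(\mathcal X_i,\tilde g_n)^2+t^2\le D(\mathcal X_i,\widetilde G_n)^2 .$$

Thus $J_n(\widetilde U)\le J_n(\widetilde G_n)\le J_n(\tilde g)$ infinitely often. The sequence equal to $\widetilde U$ at these indices and to $\tilde g$ elsewhere contradicts Theorem 1. ∎

The proviso only excludes the case where $A$ is a single point and $\rho$ is constant near $0$. There, a whole ball minimizes every $J_n$, so minimization does not determine an estimator.

Robustness is measured by the *finite sample breakdown point* (Donoho and Huber [2]). It is the least fraction $k/n$ for which the M-estimates of the samples obtained by changing at most $k$ observations form an unbounded set. In case of ties, all minimizers are counted.

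The next result is [12, Theorem 3] with $C=\sup\rho$, and without its differentiability and uniqueness assumptions. The lower bound compares values of the objective, in the spirit of Huber [5]. The upper bound is the standard translation argument (see Lopuhaä and Rousseeuw [6]).

**Theorem 2.** *Let $D$ be Hilbertian, and let $\rho$ be continuous and non-decreasing, with $\rho(0)=0$ and $C=\sup\rho<\infty$. For a sample $(\widetilde x_1,\ldots,\widetilde x_n)$ in $\mathcal F_c^*(\mathbb R^p)$, put $m=\lfloor\frac{n-1}2\rfloor$ and $\Delta=\max_{i,k}D(\widetilde x_i,\widetilde x_k)$. If*

$$(n-m-1)\,\rho(\Delta)<(n-2m)\,C, \tag{5}$$

*then the finite sample breakdown point of the M-estimator in $\mathcal F_c^*(\mathbb R^p)$ equals $\frac{m+1}{n}=\frac1n\lfloor\frac{n+1}2\rfloor$.*

*Proof.* By (5) and the definition of $C$, there is $L>0$ with

$$(n-m-1)\rho(\Delta)+mC<(n-m)\rho(L).$$

Change at most $m$ observations, and select $n-m$ unchanged ones. At any selected observation, the total loss is at most the left-hand side. At a fuzzy set whose distance to each selected observation is at least $L$, it is at least the right-hand side. Hence every M-estimate lies within $L+\Delta$ of $\widetilde x_1$.

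For $z\in\mathbb R^p$, translation by $z$ is a bijective isometry. Since $n\le2(m+1)$, each of the samples

$$(\widetilde x_1+z,\ldots,\widetilde x_{m+1}+z,\widetilde x_{m+2},\ldots,\widetilde x_n),\qquad(\widetilde x_1,\ldots,\widetilde x_{m+1},\widetilde x_{m+2}-z,\ldots,\widetilde x_n-z)$$

differs from the original one in at most $m+1$ places. If $\widetilde G$ is an M-estimate for the first, then $\widetilde G-z$ is one for the second. Their distance is $\|j\mathbf 1_{\{z\}}\|$, which is positive for $z\ne0$ and positively homogeneous in $z$, hence unbounded. So $m+1$ changes cause breakdown. ∎

The same proof applies if ties are resolved by any translation equivariant rule.

## 4 Illustrative example

In [12, Theorem 3], $C$ is only described as an upper bound of $\rho$. With an arbitrary upper bound the conclusion can fail, even when the estimates involved are unique.

**Example.** Take $p=1$, $D=D_\theta^\ell$ and Tukey's loss

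$$\rho(x)=\frac{c^2}{6}\Big(1-\big(1-\min\{x^2/c^2,1\}\big)^3\Big),\qquad c>0 .$$

Consider the crisp sample $(0,0,3c,6c,9c)$, so that $n=5$ and $m=2$. With the upper bound $C=c^2/2$, condition (5) reads $c^2/3<c^2/2$ and is satisfied.

A fuzzy set can be at distance less than $c$ from at most one of the four distinct values. The total loss is therefore at least $3c^2/6$, with equality only at the repeated value, and the unique M-estimate is $0$. If both zeros are replaced by $y\ge12c$, the same reasoning makes $y$ the unique M-estimate. The breakdown point is thus at most $2/5$, rather than $3/5$.

## 5 Concluding remarks

On a compact convex referential with the topology of $D_\theta^\ell$, strong consistency in $\mathcal F_c(A)$ follows from continuity of the loss and uniqueness of the M-location value. The Huber, Hampel and Tukey losses are therefore handled together. Monotonicity of the loss and the Hilbert structure are used only for minimization over the whole space and for the breakdown point, and the representation of M-estimates as weighted means with loss-dependent weights is not needed. The results concern a fixed loss function; tuning parameters estimated from the sample have not been treated.

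## References

1. Diamond P, Kloeden P (1994) Metric Spaces of Fuzzy Sets. World Scientific, Singapore
2. Donoho DL, Huber PJ (1983) The notion of breakdown point. In: Bickel PJ, Doksum K, Hodges JL Jr (eds) A Festschrift for Erich L. Lehmann. Wadsworth, Belmont
3. Huang H, Wu C (2018) Characterizations of compact sets in fuzzy set spaces with $L_p$ metric. Fuzzy Sets Syst 330:16–40
4. Huber PJ (1967) The behavior of maximum likelihood estimates under nonstandard conditions. Proc Fifth Berkeley Symp Math Statist Probab 1:221–233
5. Huber PJ (1984) Finite sample breakdown of M- and P-estimators. Ann Statist 12:119–126
6. Lopuhaä HP, Rousseeuw PJ (1991) Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. Ann Statist 19:229–248
7. Puri ML, Ralescu DA (1986) Fuzzy random variables. J Math Anal Appl 114:409–422
8. Qiu R, Yao Y, Yu Z (2026) Moving cut loci and Gaussian fluctuations of intrinsic Huber means on compact Riemannian manifolds. arXiv:2611.15177
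9. Schötz C (2022) Strong laws of large numbers for generalizations of Fréchet mean sets. Statistics 56:34–52. arXiv:2012.12762
10. Sinova B, Gil MA, Van Aelst S (2016) M-estimates of location for the robust central tendency of fuzzy data. IEEE Trans Fuzzy Syst 24:945–956
11. Sinova B, González-Rodríguez G, Van Aelst S (2018) M-estimators of location for functional data. Bernoulli 24:2328–2357
12. Sinova B, Van Aelst S (2017) Tukey's biweight loss function for fuzzy set-valued M-estimators of location. In: Soft Methods for Data Science. Springer, Cham
13. Sinova B, Van Aelst S, Terán P (2021) M-estimators and trimmed means: from Hilbert-valued to fuzzy set-valued data. Adv Data Anal Classif 15:267–288
14. Sverdrup-Thygeson H (1981) Strong law of large numbers for measures of central tendency and dispersion of random variables in compact metric spaces. Ann Statist 9:141–145
15. Trutschnig W, González-Rodríguez G, Colubi A, Gil MA (2009) A new family of metrics for compact, convex (fuzzy) sets based on a generalized concept of mid and spread. Inf Sci 179:3964–3972
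16. Ziezold H (1977) On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. In: Transactions of the Seventh Prague Conference on Information Theory, Statistical Decision Functions, Random Processes, vol A. Reidel, Dordrecht, pp 591–602
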